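# Giant Neurons and a Square-Root Threshold in Large Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacLaurin, Silverstein and Vilanova stated limiting equations for an asymmetric Gaussian network whose initial state is uniform among those with a nearly prescribed joint law of spins and fields. They allow the activation $\lambda$ to be unbounded, and we determine how fast it may grow. We assume that $\lambda$ has two bounded continuous derivatives, that the volume of initial states matches its mean on the exponential scale, and that the tolerance shrinks polynomially more slowly than the sampling error. Their equations then give the correct finite-dimensional limits for all such data if and only if $\lambda(x)=O(\sqrt{|x|})$. For every other $\lambda$ that changes sign, we construct a counterexample satisfying all of their hypotheses. The cause is a vanishing fraction of very large neurons. For regularly varying $\lambda$ (surjective if there are several replicas) and non-critical power-law or logarithmic tolerances, we find the correct equations. We also give examples in which one neuron changes the limit, and an example with no limit.

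## 1 Introduction

We consider the noisy recurrent network
$$dz^j_t=(-z^j_t/\tau+G^j_t)\,dt+\sigma_t\,dW^j_t,\qquad G^j_t=\sum_{k=1}^N J^{jk}\lambda(z^k_t),\tag{1}$$
where the $J^{jk}$ are independent $\mathcal N(0,1/N)$ variables. Our interest is in the joint empirical law of the spins $z^j$ and the fields $G^j$. The model goes back to Sompolinsky, Crisanti and Sommers [13], and its large $N$ limit is well understood when the initial state is independent of $J$. To describe what happens after the network reaches a particular kind of state, one must let the initial state depend on $J$.

MacLaurin, Silverstein and Vilanova [10] proposed a general way to do this. They fix a law $\kappa$ and sample $z_0$ uniformly among the states whose spins and fields have empirical law within $\delta_N$ of $\kappa$, in the $1$-Wasserstein distance. Their Theorem 1 asserts convergence to a limit determined by $\kappa$, provided that the volume of this set behaves like its mean. One of their stated advances is that $\lambda$ need not be bounded.

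This extension meets a barrier. A neuron at $x$ uses about $|x|/N$ of the tolerance, and it adds $\lambda(x)^2/N$ to the variance of every field. If $\lambda(x)^2/|x|$ is unbounded at infinity, a few giant neurons can raise this variance without affecting the limiting empirical law. When $\kappa$ asks for large fields, typical initial states do exactly this, and the giants drive the rest of the network as they decay. The proof in [10] misses them because its tightness estimate takes $N^{-1}\sum_j|z_0^j|^2$ to be bounded on the Wasserstein ball. The effect depends on the distance used there: a $2$-Wasserstein ball leaves no room for it.

Rigorous limits for asymmetric Gaussian couplings originate with Ben Arous and Guionnet [2]. Touboul [14] surveys the subject and proves universality for bounded activations and independent initial states. Dembo and Subag [8] treat disorder-dependent initial states of spherical spin glasses. Localization on one coordinate is known for static ensembles with explicit moment constraints, through the work of Chatterjee [6] and Nam [12], which is the closest precedent for Theorem 3 below. In our setting no moment of the spins is prescribed. The excess is selected by a quenched random constraint, and it changes the dynamics.

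Our results are as follows. The precise assumptions are in Section 2.

- The equations of [10] hold for all admissible data exactly when $\lambda(x)=O(\sqrt{|x|})$. In particular, Theorem 1 of [10] is false as stated.
- Suppose that $\lambda$ varies regularly with index $\alpha$, is surjective if there are several replicas, and $\delta_N=N^{-\gamma+o(1)}$. There is a transition at $2\alpha(1-\gamma)=1$, above which the field covariance acquires an explicit extra term.
- For a class of product laws $\kappa$, with logarithmic tolerance and $1/2<\alpha<1$, this term comes from a single neuron.
- For one smooth, odd, increasing $\lambda$, all hypotheses of [10] hold and the empirical measure has a continuum of limit points.

*Notation:* Let $I_N=\{1,\dots,N\}$. For families of vectors indexed by $I_N$, write $\langle x,y\rangle_N=N^{-1}\sum_j x^j(y^j)^{\top}$, $\|x\|_N^2=N^{-1}\sum_j|x^j|^2$ and $\hat\mu^N(x)=N^{-1}\sum_j\delta_{x^j}$. The function $\lambda$ acts coordinatewise. The $1$-Wasserstein distance for the Euclidean norm is $d_W$. Convergence in $W_2$ means weak convergence together with convergence of second moments. The differential entropy is $h(\pi)$, equal to $-\infty$ if $\pi$ has no density.

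A random sequence *converges exponentially* if, for each neighborhood of the limit, it lies outside with probability at most $e^{-cN}$ for some $c>0$ and all large $N$. Constants $c,C$ may change from line to line. Standard estimates are collected in Appendix A.

## 2 Outline of Model and Main Results

We allow $M$ replicas, so that $z^j_t$, $G^j_t$ and the independent Brownian motions $W^j_t$ in (1) take values in $\mathbb R^M$. Time runs over $[0,T]$, $\tau>0$, and $\sigma$ is continuous and positive. Throughout, $\lambda\in C^2(\mathbb R)$ and $\lambda',\lambda''$ are bounded.

### 2.1 Assumptions on the Initial Conditions

Let $\kappa$ be a law of $(z,g)\in\mathbb R^{2M}$ with finite second moments. Put
$$V=\mathbb E^\kappa[\lambda(z)\lambda(z)^\top],\qquad \Gamma=\mathbb E^\kappa[gg^\top],$$
and assume that $V$ is invertible. The empirical counterparts are $K^N=\langle\lambda(z),\lambda(z)\rangle_N$ and $\Gamma^N=\langle g,g\rangle_N$. For $\delta_N\downarrow0$, define
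$$\mathcal Y^N=\{(z,g):d_W(\hat\mu^N(z,g),\kappa)\le\delta_N\},\qquad \mathcal B_J=\{z:(z,J\lambda(z))\in\mathcal Y^N\},$$
and let $Z_J$ be the Lebesgue volume of $\mathcal B_J$. Given $J$, the initial state $z_0$ is uniform on $\mathcal B_J$ (and is $0$ if $Z_J=0$).

We call $(\kappa,\delta)$ *admissible* if the following hold.

- **(A0)** $\delta_N\ge N^{-\gamma_0}$ for some $\gamma_0<1/(2M)$ and all large $N$.
- **(A1)** $\liminf_N N^{-1}\log\mathbb EZ_J>-\infty$.
- **(A2)** For every $\epsilon>0$, the probabilities $\mathbb P(|\log Z_J-\log\mathbb EZ_J|\ge\epsilon N)$ are summable.

The pair is *strongly admissible* if the probabilities in (A2) are exponentially small. Strongly admissible pairs satisfy all hypotheses of [10], after changing finitely many $\delta_N$. (In condition (12) there, we read $\mathbb EZ_J$ as $N^{-1}\log\mathbb EZ_J$, as its proof does.) Condition (A0) is our addition. It keeps the tolerance above the sampling error $N^{-1/(2M)}$, and it covers the choice $\delta_N=1/\log N$ made in [10].

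### 2.2 Main Results

Let $A$ be a positive semidefinite $M\times M$ matrix and let $\alpha>0$. Define $\xi_{A,\alpha}$ to be the law of the mean-square continuous process with $(z_0,G_0)\sim\kappa$ and
$$dz_t=(-z_t/\tau+G_t)\,dt+\sigma_t\,dW_t,\qquad G_t=K(t,0)K(0,0)^{-1}G_0+Y_t,\tag{2}$$
$$K(s,t)=\mathbb E[\lambda(z_s)\lambda(z_t)^\top]+e^{-\alpha(s+t)/\tau}A.\tag{3}$$
Here $(z_0,G_0)$, $W$ and $Y$ are independent, and $Y$ is centered Gaussian with covariance $K(s,t)-K(s,0)K(0,0)^{-1}K(0,t)$. Lemma 6 shows that this law is well defined.

For $A=0$ we write $\xi_0$. This is the limit asserted in [10]. (Formula (16) there displays only the subtracted term of the conditional covariance. We use the full expression.)

We write $\hat\mu^N\to\xi$ if, for any fixed times $t_1,\dots,t_n$, the empirical law of $(z^j_{t_i},G^j_{t_i})_{i\le n}$ converges weakly to the corresponding marginal of $\xi$. This is weaker than the path-space convergence in [10], so our counterexamples also apply to that notion. Our convergence statements concern only these marginals.

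**Theorem 1.** *The following are equivalent.*

*(a) $|\lambda(x)|\le C(1+\sqrt{|x|})$ for some $C$ and all $x$.*

*(b) For all $M,\tau,\sigma,T$ and all admissible $(\kappa,\delta)$, $\hat\mu^N\to\xi_0$ almost surely.*

*If (a) fails, there is an admissible pair with $M=1$ such that, for any $\tau$ and $T$, convergence in probability to $\xi_0$ holds for at most one constant noise level $\sigma$. If $\lambda$ takes both signs, this pair can be chosen strongly admissible.*

Say that $\lambda$ has *index* $\alpha\in(0,1]$ if it is unbounded and, on each half-line, it is either bounded or satisfies $\lambda(rx)/\lambda(x)\to r^\alpha$ as $|x|\to\infty$ for every $r>0$. Writing $(\cdot)_+$ for the positive part of a symmetric matrix, set
$$A_*=V^{1/2}\big(V^{-1/2}\Gamma V^{-1/2}-I\big)_+V^{1/2}.$$
Thus $A_*=0$ exactly when $\Gamma\le V$, and $A_*=(\Gamma-V)_+$ when $M=1$.

**Theorem 2.** *Let $\lambda$ have index $\alpha$, and if $M\ge2$ assume that $\lambda(\mathbb R)=\mathbb R$. Let $(\kappa,\delta)$ be admissible, with $\delta_N=N^{-\gamma+o(1)}$ and $\gamma\ge0$.*

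*(i) If $2\alpha(1-\gamma)<1$, then $K^N(z_0)\to V$ and $\hat\mu^N\to\xi_0$ almost surely.*

*(ii) If $2\alpha(1-\gamma)>1$, then $K^N(z_0)\to V+A_*$ and $\hat\mu^N\to\xi_{A_*,\alpha}$ almost surely.*

Since (A0) forces $\gamma<1/2$, activations of index $1$ always fall under (ii).

For $M=1$, a *product law with excess $a\ge0$* is a law $\kappa=\nu\otimes\mathcal N(0,V+a)$, where $\nu$ has a bounded density and compact support, and $V=\mathbb E^\nu\lambda^2>0$.

**Theorem 3.** *Let $\lambda$ have index $\alpha\in(1/2,1]$. Let $\kappa$ be a product law with excess $a>0$, and let $\delta_N=(\log N)^{-q}$ with $q>2\alpha-1$. Let $\mathcal S$ index the $k_N$ largest values of $|z_0^j|$. Here $k_N=1$ if $\alpha<1$, and $k_N=\lceil N^\eta\rceil$ for any fixed $\eta\in(0,1)$ if $\alpha=1$. Then, in probability,*
$$N^{-1}\sum_{j\in\mathcal S}\lambda(z_0^j)^2\to a,\qquad N^{-1}\sum_{j\notin\mathcal S}\lambda(z_0^j)^2\to V.$$

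**Theorem 4.** *Let $M=1$, $\kappa=\mathrm{Unif}[-1,1]\otimes\mathcal N(0,1)$, $\delta_N=N^{-1/10}$ and*
$$\lambda(x)=x(1+x^2)^{(\theta(x)-1)/2},\qquad \theta(x)=\tfrac34+\tfrac18\sin\big(\log\log\log(20+x^2)\big).$$
*This $\lambda$ is odd and increasing, and $(\kappa,\delta)$ is strongly admissible. For every $\alpha\in[5/8,7/8]$ there is a deterministic subsequence along which $\hat\mu^N\to\xi_{1-V,\alpha}$ almost surely. These laws are pairwise distinct, for all $\tau,\sigma,T$.*

### 2.3 Example Systems that Satisfy the Conditions of Section 2.1

Call a positive semidefinite matrix $A$ *affordable* if there are points $x^1,\dots,x^k\in\mathbb R^M$, with $k\ge0$ and the points depending on $N$, such that
$$\sum_i(1+|x^i|)=o(N\delta_N),\qquad\sum_i\lambda(x^i)\lambda(x^i)^\top=NA+o(N\delta_N).\tag{4}$$
Because $\lambda$ is Lipschitz, (4) persists if each point is moved by a bounded amount.

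**Lemma 5.** *Assume (A0). A product law with affordable excess is admissible. It is strongly admissible if $\mathbb E^\nu\lambda=0$.*

*Proof.* Lemma 11(i) gives $Z_J\le e^{N(h(\nu)+o(1))}$ for every $J$, so it suffices to prove a matching lower bound.

Build a random $z\in\mathbb R^N$, independent of $J$, as follows. Draw $N-k$ coordinates from $\nu$, draw one uniformly from each $[x^i,x^i+1]$, and permute the coordinates uniformly. Set
$$F(J)=\mathbb E_z\,d_W\big(\hat\mu^N(z,J\lambda(z)),\kappa\big).$$
Given $z$, the entries of $J\lambda(z)$ are independent $\mathcal N(0,K^N)$ variables. By (4) and (A0), $\mathbb E|K^N-V-a|=o(\delta_N)$. Replacing the $k$ special coordinates by samples from $\nu$ costs $o(\delta_N)$ in $d_W$. Lemma 11(iii) therefore gives $\mathbb EF=o(\delta_N)$.

Let $Q_N$ be the operator norm of the $N\times N$ matrix $\mathbb E_z[\lambda(z)\lambda(z)^\top]$. Then
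$$|F(J)-F(J')|\le\big(\mathbb E_z\|(J-J')\lambda(z)\|_N^2\big)^{1/2}\le(Q_N/N)^{1/2}\|J-J'\|_{\rm HS}.$$
By exchangeability,
$$Q_N\le C+N^{-1}\mathbb E_z\Big(\sum_j\lambda(z^j)\Big)^2.$$
This is always $O(N)$, and by (4) it is $O(N\delta_N^2)$ if $\mathbb E^\nu\lambda=0$. Gaussian concentration yields, for large $N$,
$$\mathbb P(F>\delta_N/2)\le\exp\big(-N^2\delta_N^2/(32Q_N)\big).$$
The bound is summable in general and exponentially small when $\mathbb E^\nu\lambda=0$.

If $F(J)\le\delta_N/2$, Markov's inequality gives $z\in\mathcal B_J$ with probability at least $1/2$. The same holds for some fixed permutation. Lemma 11(ii) then gives $Z_J\ge e^{N(h(\nu)-o(1))}$. ∎

When $M=1$, the limits can be told apart by the coefficient $r(t)$ in $\mathbb E[G_t\mid G_0]=r(t)G_0$. Lemma 6 shows that under $\xi_{A,\alpha}$,
$$r'(0)=\frac{b-\alpha A/\tau}{V+A},\qquad b=\mathbb E^\kappa\Big[\lambda(z)\Big(\lambda'(z)(g-z/\tau)+\tfrac12\sigma_0^2\lambda''(z)\Big)\Big].\tag{5}$$
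Hence $\xi_{A,\alpha}\ne\xi_0$ whenever $A>0$ and $b\ne-\alpha V/\tau$.

For a concrete counterexample, take $1/2<\alpha<1$ and
$$\lambda(x)=x(1+x^2)^{(\alpha-1)/2},\qquad\kappa=\mathrm{Unif}[-1,1]\otimes\mathcal N(0,1),\qquad\delta_N=1/\log N.$$
The excess $a=1-V>0$ is affordable with one point, of order $N^{1/(2\alpha)}$. Since $\lambda$ is odd, the pair is strongly admissible. For $x\neq0$ we have $x\lambda'(x)/\lambda(x)>\alpha$ and $\lambda(x)\lambda''(x)<0$, so $b<-\alpha V/\tau$. By Theorems 2 and 3, the limit differs from $\xi_0$ for every $\tau,\sigma,T$, and one neuron is responsible.

The softplus $\lambda(x)=\log(1+e^x)$ has index $1$, and $\lambda$, $\lambda-x\lambda'$ and $\lambda''$ are all positive. With $\delta_N=1/\log N$, every product law with positive excess is thus admissible and has $b>-V/\tau$. Its limit also differs from $\xi_0$.

## 3 Proof Outline

The convergence results take three steps. We (i) reweight the disorder by $Z_J$ and identify the covariance hidden in the giant neurons, (ii) find the limiting dynamics conditionally on the initial spins and fields, and (iii) remove the reweighting using (A2). A separate stability argument handles irregular $\lambda$ in Theorem 1.

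The reweighting is the planting method [1]. Conditioning on the initial fields follows [10]. For step (ii) we combine time discretization with Bolthausen's Gaussian conditioning [4], as in [5, 11]. We represent $J$ in the limit by a bounded operator, an idea used for linear networks in [7].

**Lemma 6.** *Equations (2)–(3) have a solution, unique in law. If $M=1$, it satisfies (5).*

### 3.1 The Planted System

Let $\mathbb P^*$ have density $Z_J/\mathbb EZ_J$ with respect to the law $\mathbb P$ of $(J,z_0,W)$. For a fixed $z$, the vectors $(J\lambda(z))^j$ are independent $\mathcal N(0,K^N)$ under $\mathbb P$. So under $\mathbb P^*$ the pair $(z_0,G_0)$ has density
$$\frac{\mathbf 1_{\mathcal Y^N}\,e^{-Nf(K^N,\Gamma^N)}}{\mathbb EZ_J},\qquad f(K,\Gamma')=\tfrac12\log\det(2\pi K)+\tfrac12\operatorname{tr}(K^{-1}\Gamma').\tag{6}$$
Given this pair, $J$ has its Gaussian law conditioned on $J\lambda(z_0)=G_0$.

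**Lemma 7.** *Assume (A0) and (A1). Suppose that either*

*(I) $K^N\to V$ uniformly on $\mathcal Y^N$, and $A=0$; or*

*(II) $A=A_*$ is affordable.*

*Then $(K^N,\Gamma^N)\to(V+A,\Gamma)$ exponentially under $\mathbb P^*$.*

### 3.2 The Conditioned System

For a configuration $z$, let $S=\{j:|z^j|>\delta_N^{-1/2}\}$. By tightness, $|S|=o(N)$ uniformly on $\mathcal Y^N$. The following quantity measures how far the output of these neurons is from decaying at rate $\alpha/\tau$:
$$\mathcal E_\alpha^N(z)=\sup_{t\le T}N^{-1}\sum_{j\in S}\big|\lambda(e^{-t/\tau}z^j)-e^{-\alpha t/\tau}\lambda(z^j)\big|^2.$$

**Lemma 8.** *Let $(z_0,g_0)\in\mathcal Y^N$ be deterministic. Suppose that, along some sequence of sizes $N$, we have $K^N\to V+A$, $\Gamma^N\to\Gamma$ and $\mathcal E^N_\alpha(z_0)\to0$. Condition $J$ on $J\lambda(z_0)=g_0$. Then each finite-dimensional marginal of $\hat\mu^N$ converges exponentially, along this sequence, to that of $\xi_{A,\alpha}$.*

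### 3.3 The Original System

**Corollary 9.** *Let $(\kappa,\delta)$ be admissible and assume (I) or (II). Suppose that $\mathcal E_\alpha^N(z)\to0$ for every sequence $(z,g)\in\mathcal Y^N$ with $K^N$ bounded. Then $K^N(z_0)\to V+A$ and $\hat\mu^N\to\xi_{A,\alpha}$ almost surely. The same statement holds along a subsequence of sizes.*

*Proof.* Let $E$ be the event that a given marginal misses a given neighborhood of its limit. We claim that there are $\eta,c>0$ such that, for large $N$, the conditional probability of $E$ is at most $e^{-cN}$ whenever
$$|K^N-V-A|+|\Gamma^N-\Gamma|\le\eta.$$
Otherwise, letting $\eta,c\to0$ would produce a sequence contradicting Lemma 8. Together with Lemma 7, the claim gives $\mathbb P^*(E)\le e^{-c'N}$.

For $\epsilon<c'$,
$$\mathbb P(E)\le\mathbb P\big(Z_J<e^{-\epsilon N}\mathbb EZ_J\big)+e^{\epsilon N}\mathbb P^*(E),$$
which is summable by (A2). The Borel–Cantelli lemma concludes, and the same argument applies to $K^N$. ∎

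The next lemma gives a necessary condition for the equations of [10] to hold. It needs no information about the giant neurons.

**Lemma 10.** *Let $M=1$ and fix $\kappa,\delta,\tau,T$. If $\hat\mu^N\to\xi_0$ in probability for two different constant noise levels, then*
$$\mathbb E^\kappa|g|\cdot\big|\mathbb E^\kappa[\lambda(z)\lambda''(z)]\big|\le3V\|\lambda''\|_\infty.\tag{7}$$

## 4 Proofs

Sections 4.1–4.3 prove Lemmas 6–8. Section 4.4 proves Lemma 10 and Theorems 1, 2 and 4. Section 4.5 proves Theorem 3. Throughout, $O_t=\int_0^te^{-(t-s)/\tau}\sigma_s\,dW_s$.

### 4.1 The Limiting Equations

*Proof of Lemma 6.* Take a standard probability space $\Omega$ carrying $(z_0,G_0)\sim\kappa$, $W$ and standard normals $\zeta_1,\zeta_2,\dots$, all independent. Choose $a_1,\dots,a_M\in\mathbb R^M$ with Gram matrix $A$. For $z\in L^2(\Omega)^M$, put
$$v^p_t(z)=\lambda(z^p)\oplus e^{-\alpha t/\tau}a_p\in L^2(\Omega)\oplus\mathbb R^M.$$
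The vectors $v^p_0(z_0)$ have the invertible Gram matrix $V+A$. So there is a bounded linear map $\mathcal J$ into $L^2(\Omega)$ that sends $v_0^p(z_0)$ to $G_0^p$, and sends an orthonormal basis of the orthogonal complement to $(\zeta_i)$.

The equation
$$z_t=e^{-t/\tau}z_0+\int_0^te^{-(t-s)/\tau}G_s\,ds+O_t,\qquad G_t=\mathcal Jv_t(z_t)\tag{8}$$
is Lipschitz in $L^2$, so it has a continuous solution. Splitting $v_t(z_t)$ into its projection on the span of the $v^p_0(z_0)$ and the remainder gives (2)–(3).

For uniqueness, couple any two solutions so that they share $z_0$, and let $D(t)=\mathbb E|z_t-z'_t|^2$. Define $\mathcal J$ as above, now with domain built on the space of this coupling. Apply it to both $v_t(z_t)$ and $v_t(z'_t)$, and integrate the two resulting fields with the same $(z_0,W)$. This gives a new coupling of the same two laws, with mean-square difference at most $C\int_0^tD(s)\,ds$. Iterating shows that the laws agree.

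Finally, for $M=1$,
$$r(t)=\frac{\mathbb E[\lambda(z_t)\lambda(z_0)]+e^{-\alpha t/\tau}A}{V+A},$$
and Itô's formula gives (5). ∎

We will also use a discretization. Take a grid $0=t_0<\dots<t_n=T$ of mesh $\Delta\le1$, and let $\lfloor s\rfloor$ be the last grid point not exceeding $s$. Replace $G_s$ by $G_{\lfloor s\rfloor}$ in the integral in (8), and call the resulting law $\xi^\Delta$. By Gronwall's inequality, this scheme is within $C\sqrt\Delta$ of (8) in $L^2$, uniformly in time. Its increments within a grid interval are also at most $C\sqrt\Delta$ in $L^2$.

### 4.2 Selection of the Hidden Covariance

*Proof of Lemma 7.* By truncation and weak convergence, $K^N\ge V-o(1)I$ and $\Gamma^N\ge\Gamma-o(1)I$ uniformly on $\mathcal Y^N$.

We first show that $(V+A_*,\Gamma)$ is the unique minimizer of $f$ on $\{K\ge V,\ \Gamma'\ge\Gamma\}$. The function $f$ is strictly increasing in $\Gamma'$, so we may take $\Gamma'=\Gamma$. After a change of coordinates, $V=I$. With $P=K^{-1}$, we must minimize the strictly convex function $-\log\det P+\operatorname{tr}(P\Gamma)$ over $0<P\le I$. Its gradient at $P_*=(I+(\Gamma-I)_+)^{-1}$ is $-(I-\Gamma)_+$, and
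$$-\operatorname{tr}\big((I-\Gamma)_+(P-P_*)\big)=\operatorname{tr}\big((I-\Gamma)_+(I-P)\big)\ge0.$$
So $P_*$ is the minimizer.

The function $f$ tends to infinity at infinity on $\{K\ge V/2,\ \Gamma'\ge0\}$. Integrating (6) and using Lemma 11(i), we get
$$\limsup_NN^{-1}\log\mathbb EZ_J\le h(\kappa)-f(V+A_*,\Gamma).\tag{9}$$
This bound does not use admissibility. With (A1), it shows that $h(\kappa)$ is finite.

Put $f_*=f(V+A,\Gamma)$, and let $U$ be a neighborhood of $(V+A,\Gamma)$. In either case (I) or (II), compactness gives $c>0$ such that $f(K^N,\Gamma^N)\ge f_*+c$ on $\mathcal Y^N\cap\{(K^N,\Gamma^N)\notin U\}$ for large $N$. This set therefore contributes at most $e^{N(h(\kappa)-f_*-c+o(1))}$ to $\mathbb EZ_J$.

For a lower bound on $\mathbb EZ_J$, take the points in (4), with $k=0$ in case (I). Draw $N-k$ pairs from $\kappa$, and one pair uniformly from a unit cube at each $(x^i,0)$. By (4), (A0) and Lemma 11(iii), this sample lies in $\mathcal Y^N$ with probability tending to one. By the law of large numbers, it has $(K^N,\Gamma^N)\to(V+A,\Gamma)$ in probability. Lemma 11(ii) gives $\mathbb EZ_J\ge e^{N(h(\kappa)-f_*-o(1))}$. Dividing the two bounds proves the lemma. ∎

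### 4.3 Convergence of the Conditioned System

*Proof of Lemma 8.* The restriction of $J$ to the span of the $M$ columns of $\lambda(z_0)$ is fixed by the conditioning, and its norm is at most $\|g_0\|_N\|(K^N)^{-1/2}\|$. On the orthogonal complement, $J$ keeps its original law. So $\|J\|\le C$ outside an exponentially unlikely event.

*Step 1: separating the giants.* Let $y_0$ equal $z_0$ off $S$ and $0$ on $S$. Put $u=\lambda(z_0)-\lambda(y_0)$, which is supported on $S$. The function $\min(|z|,\delta_N^{-1/2})^2$ is $2\delta_N^{-1/2}$-Lipschitz, so
$$\|y_0\|_N^2\le\mathbb E^\kappa|z|^2+2\delta_N^{1/2}.$$
Since $|S|=o(N)$ and $\Gamma^N\to\Gamma$, it follows that $\hat\mu^N(y_0,g_0)\to\kappa$ in $W_2$. Thus $\langle\lambda(y_0),\lambda(y_0)\rangle_N\to V$. Also $\langle u,\lambda(y_0)\rangle_N\to0$ by Cauchy–Schwarz, and so $\langle u,u\rangle_N\to A$.

*Step 2: a discrete scheme.* Fix a grid of mesh $\Delta$ containing the times of interest. Define
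$$y_t=e^{-t/\tau}y_0+\int_0^te^{-(t-s)/\tau}H_{\lfloor s\rfloor}\,ds+O_t,\qquad v_t=\lambda(y_t)+e^{-\alpha t/\tau}u,\qquad H_t=Jv_t.$$
Then $v_0=\lambda(z_0)$ and $H_0=g_0$.

Apply Gram–Schmidt for $\langle\cdot,\cdot\rangle_N$ to the columns of $v_{t_0},v_{t_1},\dots,v_{t_n}$ in order. Whenever a column lies in the previous span, add any new orthogonal unit vector, chosen measurably. This gives $e_1,\dots,e_{M(n+1)}$, of which the first $M$ are deterministic.

For $i>M$, put $\zeta_i=Je_i$. The vector $e_i$ is determined by $O$ and the earlier $\zeta$'s. Given these, $J$ has its original law on the orthogonal complement of $e_1,\dots,e_{i-1}$. So the $\zeta_i$ are independent standard Gaussian vectors, independent of $O$. Moreover,
$$H^j_{t_k}=\langle v_{t_k},v_0\rangle_N\langle v_0,v_0\rangle_N^{-1}g_0^j+\sum_{i>M}\langle v_{t_k},e_i\rangle_N\,\zeta_i^j.\tag{10}$$

Let $\pi^N=\hat\mu^N(y_0,g_0,\zeta,O)$, with the supremum norm on paths. Let $\pi$ be the product of $\kappa$, the standard Gaussian law and the law of $O$. Then $\pi^N\to\pi$ exponentially in $W_2$. This follows from Step 1, Hoeffding's inequality for bounded test functions, and the theorems of Cramér and Fernique for the second moments.

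Now consider any sequence of outcomes with $\pi^N\to\pi$ and $\|J\|\le C$. The coefficients in (10) are bounded, by induction on $k$. Pass to a subsequence on which they converge. The path $y^j$ and the values $H^j_{t_k}$ are linear functions of $(y_0^j,g_0^j,\zeta^j,O^j)$ with convergent coefficients, so their empirical law converges in $W_2$. Uniform integrability and $|S|=o(N)$ then give
$$N^{-1}\sum_{j\in S}\Big(1+\sup_t|y^j_t|^2\Big)\to0.\tag{11}$$
Consequently,
$$\langle v_s,v_t\rangle_N\to\mathbb E[\lambda(y_s)\lambda(y_t)^\top]+e^{-\alpha(s+t)/\tau}A,$$
where the expectation is under the limit law.

By (10), the limiting fields at grid times satisfy the mean, covariance and independence relations of (2)–(3). These relations determine the law recursively in $k$, and $\xi^\Delta$ satisfies them too. So every subsequential limit is the corresponding marginal of $\xi^\Delta$. In particular,
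$$\limsup_N\sup_s\|v_s-v_{\lfloor s\rfloor}\|_N\le C\sqrt\Delta.$$

*Step 3: comparison with the network.* Along the same sequence of outcomes, put
$$d_t=z_t-y_t-e^{-t/\tau}(z_0-y_0)=\int_0^te^{-(t-s)/\tau}(G_s-H_{\lfloor s\rfloor})\,ds.$$
The vector $\lambda(z_t-d_t)-v_t$ vanishes off $S$. At $j\in S$ its size is at most
$$\big|\lambda(e^{-t/\tau}z_0^j)-e^{-\alpha t/\tau}\lambda(z_0^j)\big|+C(1+|y^j_t|).$$
By (11) and $\mathcal E^N_\alpha(z_0)\to0$, its $\|\cdot\|_N$ norm tends to zero uniformly in $t$. Hence
$$\|G_s-H_{\lfloor s\rfloor}\|_N\le C\|d_s\|_N+C\sqrt\Delta+o(1).$$
Gronwall's inequality bounds both $\|d_s\|_N$ and the left side by $C\sqrt\Delta+o(1)$, with $C$ independent of $\Delta$.

Off $S$ we have $z_t=y_t+d_t$. So the chosen marginal of $\hat\mu^N$ is within $C\sqrt\Delta+o(1)$ of that of $\xi_{A,\alpha}$, in the bounded Lipschitz metric.

This holds along every such sequence of outcomes. Therefore, for large $N$, the distance is at most $2C\sqrt\Delta$ whenever $\|J\|\le C$ and $\pi^N$ lies in a suitable fixed neighborhood of $\pi$. These conditions fail with exponentially small probability, and $\Delta$ is arbitrary. ∎

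### 4.4 The Square-Root Threshold

We start with a bound on the largest neuron. Testing the Wasserstein constraint against $(|z|-\sqrt N)_+$ and using (A0) gives, on $\mathcal Y^N$ for large $N$,
$$\max_j|z^j|\le N\delta_N+C\sqrt N\le2N\delta_N.\tag{12}$$

*Proof of Theorem 2(i), and of (a)$\Rightarrow$(b) in Theorem 1.* In both cases there is $\beta\in[1,2]$ such that
$$\lambda(x)^2\le C(1+|x|^\beta),\qquad\delta_N(N\delta_N)^{\beta-1}\to0.$$
Under (a), or when $\gamma=0$, take $\beta=1$. Otherwise take $\max(1,2\alpha)<\beta<1/(1-\gamma)$.

The function $\min(|z|,2N\delta_N)^\beta$ has Lipschitz constant $\beta(2N\delta_N)^{\beta-1}$. By (12),
$$N^{-1}\sum_j|z^j|^\beta\le\mathbb E^\kappa|z|^\beta+o(1)\quad\text{on }\mathcal Y^N.$$
Together with weak convergence, this makes $|z|^\beta$ uniformly integrable along any sequence in $\mathcal Y^N$. Hence $K^N\to V$ and $\mathcal E^N_\alpha\to0$ uniformly, for any $\alpha>0$. Corollary 9 applies in case (I). ∎

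*Proof of Theorem 2(ii).* Write $A_*=\sum_iw_iw_i^\top$ with at most $M$ nonzero vectors $w_i$. By the intermediate value theorem, for large $N$ we can solve $\lambda(x^i)=\pm\sqrt Nw_i$ with
$$|x^i|\le N^{1/(2\alpha)+o(1)}=o(N\delta_N).$$
So $A_*$ is affordable.

For each $\eta>0$, regular variation gives $C_\eta$ such that
$$|\lambda(rx)-r^\alpha\lambda(x)|\le\eta|\lambda(x)|+C_\eta\qquad(x\in\mathbb R,\ e^{-T/\tau}\le r\le1).$$
Thus $\mathcal E^N_\alpha\le2\eta^2\operatorname{tr}K^N+2MC_\eta^2|S|/N$. Corollary 9 applies in case (II). ∎

*Proof of Theorem 4.* Differentiation gives
$$\frac{x\lambda'(x)}{\lambda(x)}=1+(\theta(x)-1)\frac{x^2}{1+x^2}+\frac12x\theta'(x)\log(1+x^2).$$
The last term has modulus at most $1/(8\log\log(20+x^2))\le1/8$. So the ratio lies in $[1/2,9/8]$, and it equals $\theta(x)+o(1)$ at infinity. Thus $\lambda$ is increasing and $\lambda'$ is bounded. Another differentiation shows that $\lambda''$ is bounded.

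Since $\lambda(x)\ge cx^{5/8}$ for $x\ge1$, the excess $1-V>0$ is affordable with one point of size $O(N^{4/5})$. Lemma 5 gives strong admissibility.

For $j\in S$, $t\le T$ and large $N$, (12) places $e^{-t/\tau}|z^j|$ in $[N^{1/30},N]$. On this interval, $\theta(x)=\theta(N)+o(1)$ uniformly. Hence
$$\lambda(e^{-t/\tau}z^j)=\big(e^{-\theta(N)t/\tau}+o(1)\big)\lambda(z^j).$$
Every $\alpha\in[5/8,7/8]$ is the limit of $\theta(N)$ along some subsequence, and Corollary 9 applies along it. The limits are distinct by (5). ∎

*Proof of Lemma 10.* Run the networks $z$ and $\tilde z$, with noise levels $\sigma\ne\tilde\sigma$, from the same $(J,z_0,W)$. Work on the event $\|J\|\le3$, and write $\mathbb E_W$ for expectation over the noise.

Let $\bar z$ be the noiseless solution from $z_0$. By Gronwall's inequality, $\mathbb E_W\|z_t-\bar z_t\|_N^2\le Ct$. Substituting this into the equation gives
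$$\mathbb E_W\|z_t-\bar z_t-\sigma W_t\|_N^2\le Ct^3.$$
The constants do not depend on $z_0$, and the same bounds hold for $\tilde z$. For each $x\in\mathbb R$, the heat equation gives
$$\big|\mathbb E\lambda(x+\sigma W^j_t)-\mathbb E\lambda(x+\tilde\sigma W^j_t)\big|\le\tfrac12\|\lambda''\|_\infty|\sigma^2-\tilde\sigma^2|\,t.$$
Therefore
$$\|\mathbb E_W(G_t-\tilde G_t)\|_N\le\tfrac32\|\lambda''\|_\infty|\sigma^2-\tilde\sigma^2|\,t+Ct^{3/2},\qquad\mathbb E_W\|G_t-\tilde G_t\|_N^2\le C.\tag{13}$$

Let $\phi$ be continuous with $|\phi|\le1$, and put $X_N=\langle\phi(G_0),G_t-\tilde G_t\rangle_N$. Clipping both $G_t$ and $\tilde G_t$ to $[-R,R]$ changes $X_N$ by at most
$$\|G_t-\tilde G_t\|_N\Big(N^{-1}\#\{j:\max(|G^j_t|,|\tilde G^j_t|)>R\}\Big)^{1/2}.$$
Let $N\to\infty$ and then $R\to\infty$. The assumed convergence gives
$$X_N\to\mathbb E^\kappa[\phi(g)g]\,\big(r(t)-\tilde r(t)\big)\quad\text{in probability},$$
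where $r$ and $\tilde r$ belong to the two versions of $\xi_0$.

By (13), $X_N\mathbf 1_{\|J\|\le3}$ is bounded in $L^2$, so its mean converges too. The limit is thus bounded in modulus by the right side of the first inequality in (13). On the other hand, (5) with $A=0$ gives
$$r(t)-\tilde r(t)=\frac{(\sigma^2-\tilde\sigma^2)\,\mathbb E^\kappa[\lambda\lambda'']}{2V}\,t+o(t).$$
Divide by $t$, let $t\to0$, and let $\phi$ approach the sign function. This yields (7). ∎

*Completion of the proof of Theorem 1.* Suppose that (a) fails. Affine $\lambda$ are treated in Appendix B, so assume that $\lambda$ is not affine.

We first choose the tolerance. Let $x_N$ maximize $\lambda(x)^2/(1+|x|)$ over $|x|\le\log N$, and call the maximum $\Lambda_N$. Then $\Lambda_N\uparrow\infty$. Put $\delta_N=\Lambda_N^{-1/2}+1/\log N$. Every $a\ge0$ is affordable, using $\lfloor aN/\lambda(x_N)^2\rfloor$ copies of $x_N$.

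Next we choose $\nu$, with bounded density and compact support, such that $\mathbb E^\nu[\lambda\lambda'']\ne0$. If $\lambda\lambda''$ vanished identically, then $\lambda$ would vanish on the open set $\{\lambda''\ne0\}$. That set would then be empty, and $\lambda$ would be affine. So a uniform law on a small interval will do.

If $\lambda$ takes both signs, we also arrange $\mathbb E^\nu\lambda=0$. There are $x,y$ with $\lambda(x)>0>\lambda(y)$ and $\lambda''(x)\ne\lambda''(y)$. Otherwise $\lambda''$ would be constant on $\{\lambda\ne0\}$. This set contains arbitrarily long intervals, since $\lambda$ is Lipschitz and unbounded. Boundedness of $\lambda'$ would force the constant to be zero, giving $\lambda\lambda''\equiv0$. Now mix the uniform laws on small intervals around $x$ and $y$, with weights chosen so that $\mathbb E^\nu\lambda=0$. As the intervals shrink, $\mathbb E^\nu[\lambda\lambda'']$ tends to a positive multiple of $\lambda''(x)-\lambda''(y)$.

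Finally take $\kappa=\nu\otimes\mathcal N(0,V+a)$, with $a$ so large that (7) fails. Lemmas 5 and 10 finish the proof. ∎

### 4.5 Counting the Giant Neurons

The estimates so far have errors $e^{o(N)}$, which cannot distinguish one giant from many. The finer argument rests on the fact that any tolerance saved on the giants lets the other neurons occupy more volume.

*Proof of Theorem 3.* The excess is affordable, so Lemma 5 and Theorem 2(ii) give $K^N(z_0)\to V+a$.

Let $\nu$ be supported in $[-\rho,\rho]$, with $\rho\ge1$. Put
$$\psi(r)=\max_{1\le|x|\le r}\frac{\lambda(x)^2}{|x|},\qquad\ell=\min\{|x|:\lambda(x)^2=aN\},\qquad m=\ell+\sqrt N(\log N)^4.$$
The function $\psi$ varies regularly with index $2\alpha-1>0$. Also $\ell=N^{1/(2\alpha)+o(1)}$ and $\ell\psi(\ell)\sim aN$.

Choose $L=(\log N)^p$ with $1<p<2$ and $p(2\alpha-1)<q$. Then $\delta_N\psi(2L)\to0$. If $d_W(\hat\mu^N(z),\nu)\le\delta_N$, then $\sum_{|z^j|>2\rho}|z^j|\le2N\delta_N$. It follows that, uniformly over such $z$,
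$$N^{-1}\sum_{|z^j|\le L'}\lambda(z^j)^2\to V\qquad\text{for }L'\in\{L,2L\}.\tag{14}$$

Fix $\epsilon>0$, and define
$$\Omega(\delta,L)=\{z\in[-L,L]^N:d_W(\hat\mu^N(z),\nu)\le\delta\},\qquad\Omega_*=\Omega\big(\delta_N-(1+\epsilon)m/N,\,2L\big).$$
The set $\Omega_*$ has positive volume, since $m=o(N\delta_N)$.

*Step 1: a lower bound on $Z_J$.* Draw $z'$ uniformly from $\Omega_*$. Let $x$ be a solution of least modulus of
$$\lambda(x)^2+\sum_{j\ge2}\lambda(z'^j)^2=N(V+a).$$
By (14), $|x|\sim\ell$ uniformly. Form $z$ by replacing the first coordinate of $z'$ with a uniform point of $[x,x+1]$. The density of $z$ is at most $4L/\operatorname{vol}\Omega_*$, and $K^N(z)=V+a+O(N^{-1/2})$.

Given $(z,z')$, the entries of $J\lambda(z)$ are independent $\mathcal N(0,K^N)$. The triangle inequality and Lemma 11(iv) give
$$d_W\big(\hat\mu^N(z,J\lambda(z)),\kappa\big)\le\delta_N-\frac{(1+\epsilon)m}N+\frac{|x|+1+2L}N+D_N,$$
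where $D_N\ge0$ and $\mathbb ED_N\le CLN^{-1/2}\log N=o(m/N)$. So $z\in\mathcal B_J$ with probability tending to one. Hence, with probability tending to one over $J$,
$$Z_J\ge\operatorname{vol}\Omega_*/(8L).\tag{15}$$

*Step 2: the total size of the large coordinates.* Put $R(z)=\sum_{|z^j|>L}|z^j|$. For an integer $n\ge(1+2\epsilon)m$, let
$$\mathcal D_n=\{z:d_W(\hat\mu^N(z),\nu)\le\delta_N,\ n\le R(z)<n+1\}.$$
This set is empty unless $n\le2N\delta_N$. A point of $\mathcal D_n$ has $k\le(n+1)/L$ coordinates outside $[-L,L]$.

Replace each such coordinate by any point of $[0,1]$. In an optimal coupling with $\nu$, this lowers the cost of that atom by at least $(|z^j|-3\rho)/N$. The result therefore lies in $\Omega(\delta_N-n'/N,L)$, where
$$n'=n-3\rho(n+1)/L=(1-o(1))n.$$
There are at most $N^k$ choices of indices, and the removed values occupy volume at most $(2N)^k$. Since $L/\log N\to\infty$,
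$$\operatorname{vol}\mathcal D_n\le e^{o(n)}\operatorname{vol}\Omega(\delta_N-n'/N,L),$$
uniformly in $n$.

Now dilate by the factor $1+\vartheta$, where
$$\vartheta=\frac{n'-(1+\epsilon)m}{N(\rho+1)}\in[c_\epsilon n/N,\,1].$$
This moves the empirical measure by at most $\vartheta(\rho+1)$, so it maps $\Omega(\delta_N-n'/N,L)$ into $\Omega_*$. It multiplies volume by $(1+\vartheta)^N$. Thus $\operatorname{vol}\mathcal D_n\le e^{-c'_\epsilon n}\operatorname{vol}\Omega_*$.

Sum over $n$ and divide by (15). Since $\epsilon$ is arbitrary, in probability,
$$R(z_0)\le(1+o(1))m.\tag{16}$$

*Step 3: conclusion.* By (14) and $K^N(z_0)\to V+a$,
$$\sum_{|z_0^j|>L}\lambda(z_0^j)^2=(a+o(1))N.\tag{17}$$

Suppose that $\alpha<1$, so that $m\sim\ell$. Write $z_{\max}=\max_j|z^j_0|$. The left side of (17) is at most $R(z_0)\psi(z_{\max})$, so (16) gives $\psi(z_{\max})\ge(1-o(1))\psi(\ell)$. Since $\psi$ is nondecreasing with positive index, $z_{\max}\ge(1-o(1))\ell$. By (16), the other large coordinates have total size $o(\ell)$. They contribute at most $o(\ell)\psi(\ell)=o(N)$ to (17).

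Suppose that $\alpha=1$, so that $m=N^{1/2+o(1)}$. A large coordinate outside $\mathcal S$ has size at most $R(z_0)N^{-\eta}$. Together these contribute at most $CR(z_0)^2N^{-\eta}=o(N)$ to (17). The members of $\mathcal S$ of size at most $L$ contribute $O(N^\eta L^2)=o(N)$ to $\sum_j\lambda(z_0^j)^2$.

In both cases, the theorem follows from (14) and (17). ∎

*Remark.* We have not determined whether one neuron suffices when $\alpha=1$. In that case the matching error in Step 1 can exceed the cost of the giant.

## A Standard Estimates

We use two facts about $J$. First, $\mathbb P(\|J\|>3)\le e^{-cN}$. Second, a function that is $\Lambda$-Lipschitz in the Hilbert–Schmidt norm exceeds its mean, or its median, by $t$ with probability at most $e^{-Nt^2/(2\Lambda^2)}$.

We also use the following facts from [3, Section 1.5]. If a positive continuous function $\varphi$ varies regularly with index $\beta>0$, then $\varphi(rx)/\varphi(x)\to r^\beta$ locally uniformly in $r>0$. Moreover, $\varphi(x)=x^{\beta+o(1)}$, and $\varphi$ is asymptotic to its running maximum.

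**Lemma 11.** *Let $\pi$ be a law on $\mathbb R^d$ with finite second moment.*

*(i) If $\epsilon_N\to0$, then $\limsup_N N^{-1}\log\operatorname{vol}\{x:d_W(\hat\mu^N(x),\pi)\le\epsilon_N\}\le h(\pi)$.*

*(ii) Suppose that $h(\pi)$ is finite. Independently draw $N-k$ points from $\pi$ and $k=o(N)$ points uniformly from given unit cubes. Any set that contains this sample with probability at least $1/2$ has volume at least $e^{N(h(\pi)-o(1))}$.*

*(iii) If $d\ge2$, a sample $x$ of $N$ independent points from $\pi$ has $\mathbb Ed_W(\hat\mu^N(x),\pi)=O(N^{-\gamma})$ for every $\gamma<1/d$. If $d=2$ and the third absolute moment of $\pi$ is at most $L^3$, this mean is at most $CLN^{-1/2}\log N$ for $N\ge2$.*

*(iv) Fix $x\in[-L,L]^N$ with $L\ge1$ and $N\ge 2$, and let $g$ have independent $\mathcal N(0,s^2)$ entries. Then*
$$\mathbb Ed_W\big(\hat\mu^N(x,g),\hat\mu^N(x)\otimes\mathcal N(0,s^2)\big)\le C_sLN^{-1/2}\log N.$$

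*Proof.* For (i), let $\pi_0$ be the law with density $c\,e^{-|x|}$. On the set in question, $\sum_j|x^j|\le N(\mathbb E^\pi|x|+\epsilon_N)$. By Sanov's theorem and lower semicontinuity of the relative entropy $\mathcal R$, the exponent is at most
$$-\log c+\mathbb E^\pi|x|-\mathcal R(\pi\|\pi_0)=h(\pi).$$

For (ii), the law of large numbers shows that the density of the sample, evaluated at the sample, is at most $e^{-N(h(\pi)-o(1))}$ with probability tending to one.

Part (iii) is a special case of [9, Theorem 1].

For (iv), draw an independent sample $(x',g')$ of size $N$ from the product law, and match $x'$ optimally to $x$ by a permutation. The permutation is independent of $g'$, so the permuted $g'$ has the law of $g$. The mean distance is therefore at most $d_W(\hat\mu^N(x'),\hat\mu^N(x))$ plus the sampling error of $(x',g')$, in expectation. The first term is bounded by the second, and (iii) applies. ∎

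## B Affine Activations

Lemma 10 gives no information when $\lambda''=0$. In this case we use a law in which spins and fields are correlated.

**Lemma 12.** *Let $M=1$ and $\lambda(x)=c_0(x-x_0)$ with $c_0\ne0$. Let $\kappa$ be the law of $(z,g)$, where $\lambda(z)=g/6+\omega$ and the variables $g\sim\mathcal N(0,4)$ and $\omega\sim\mathcal N(0,1)$ are independent. There are $\delta_N\ge1/\log N$ for which $(\kappa,\delta)$ is strongly admissible. For every $\tau,\sigma,T$, the limit of $\hat\mu^N$ differs from $\xi_0$.*

*Proof.* Here $V=10/9$ and $A_*=26/9$. Put $h_0=\frac12\log(2\pi e)-\log|c_0|$. Then (9) reads $\limsup_N N^{-1}\log\mathbb EZ_J\le h_0$.

For the lower bound, let $\omega$ now be a standard Gaussian vector in $\mathbb R^N$. Obtain $w$ by adding $\sqrt{NA_*}$ to one uniformly chosen coordinate of $\omega$. When $\|J\|\le3$, define $z$ by $\lambda(z)=(I-J/6)^{-1}w$. Then
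$$G:=J\lambda(z)=\sum_{n\ge1}6^{1-n}J^nw,\qquad\lambda(z)=G/6+w.$$

The Gram–Schmidt argument of Section 4.3 gives independent standard Gaussian vectors $\zeta_n$, independent of $w$, such that $\|J^nw-\|w\|_N\zeta_n\|_N\to0$ in probability for each fixed $n$. The series has geometric tails. So the entries of $G$ are asymptotically Gaussian with variance $(1+A_*)\cdot36/35=4$, and independent of $\omega$. The added coordinate costs $O(N^{-1/2})$ in $d_W$. Since second moments are bounded,
$$F(J):=\mathbb E_w\,d_W(\hat\mu^N(z,G),\kappa)\to0\quad\text{in probability.}$$

We have $\mathbb E[ww^\top]=(1+A_*)I$. By the resolvent identity, $F$ is $CN^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm on $\{\|J\|\le3\}$. Extend it to all $J$ with the same constant. Its medians $m_N$ tend to zero. Put
$$\delta_N=4\sup_{n\ge N}|m_n|+1/\log N.$$
Outside an exponentially unlikely event, $\|J\|\le3$ and $F\le\delta_N/2$. Then, for some choice of the special coordinate, $z\in\mathcal B_J$ with probability at least $1/2$ over $\omega$. Lemma 11(ii) and a change of variables give
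$$Z_J\ge e^{N(h_0-o(1))}\,|\det(I-J/6)|^{-1}.$$

Distinct principal minors of $J$ are orthogonal in $L^2$, so
$$\mathbb E\det(I-J/6)^2=\sum_{k=0}^N\binom Nk\frac{k!}{(36N)^k}\le\frac{36}{35}.$$
By Markov's inequality, $Z_J\ge e^{N(h_0-\epsilon)}$ outside an exponentially unlikely event, for each $\epsilon>0$. Thus $N^{-1}\log\mathbb EZ_J\to h_0$, and Markov's inequality also controls the upper deviations of $Z_J$. This proves strong admissibility.

Theorem 2(ii) gives the limit $\xi_{A_*,1}$. In (5) we have $b=2c_0/3-V/\tau\ne-V/\tau$, so this limit is not $\xi_0$. ∎
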